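\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\R{{\bf R}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\F{{\cal F}}
\def\U{{\cal U}}
\def\M{{\cal M}}
\def\Ind{{\mathbb I}}

\title{A short proof of the relaxed Mutual Fund Theorem\\ for diffusion factor markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short proof of Dokuchaev's theorem that $\min(m+1,n)$ mutual funds suffice for near optimal investment in $n$ stocks with bounded coefficients and uniformly non-degenerate volatility. The coefficients depend on diffusion factors, $m$ of which are correlated with the stocks. The utility is any continuous function of power growth. The proof uses one averaging argument and one exit time estimate, and needs no dynamic programming. The original statement is shown to fail in two degenerate situations, and it is proved with two corrections that keep the number of funds. For non-concave utilities, one fund is made non-zero where all of them vanish. For $m\ge n$, the funds are the stocks themselves, as in the original proof.
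\end{abstract}

\section{Introduction}
We consider maximization of the expected utility of terminal wealth in an incomplete market with a bank account and $n$ stocks. The appreciation rates and the volatilities are functions of a diffusion process of factors. A mutual fund theorem for such a market says that a few portfolios, chosen without knowledge of the utility, serve every investor as well as the whole market does.

Merton (1973) identified the natural candidates: the log-optimal portfolio, and one hedging portfolio for each factor correlated with the stocks. His derivation presupposes a smooth solution of the Bellman equation. Other approaches avoid this equation. For one period and risk averse investors, Ross (1978) described separation through the splitting of a return into a fund return and a noise with zero conditional mean. Chamberlain (1988) used martingale projection in Brownian models, and Schachermayer {\em et al} (2009) used duality under a replicability condition. Khanna and Kulldorff (1999) compared distributions of wealth directly in the case of non-random coefficients; see also Framstad (2017). Dokuchaev (2014) treated coefficients that are independent of the noise driving the stocks.

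Dokuchaev (2011, Theorem 3.1) allowed correlated and non-hedgeable factors, together with continuous utilities of power growth that need not be concave or monotone. His theorem says that the supremum of the expected utility is unchanged when trading is restricted to Merton's funds. The proof bounds the controls, smooths the utility, applies Krylov's theorems on the regularity of solutions of Bellman equations and on Markov controls, and then mollifies and localizes a feedback control. We know of no other proof in this generality.

In this paper, the theorem is proved in two steps. First, we replace the part of the noise orthogonal to the funds by an independent copy, and average the wealth over this copy. The average is the wealth of a fund strategy, so Jensen's inequality settles the concave case. Second, a large position in one fund, taken just before maturity and closed at an exit time, is an almost fair lottery. It raises the utility to its concave envelope, which settles the general case. Only basic It\^o calculus is used, and the ellipticity assumption on the factors is not needed.

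The second step needs a fund that is not zero. This reflects a defect of the original statement, which can fail for a non-concave utility when all the funds vanish. Its formulas for the funds can also fail when there are at least $n$ correlated factors. Theorem \ref{ThM} corrects both points with no further restriction on the market or the utility.

The ideas behind both steps have a history. The first is a dynamic form of the splitting of Ross (1978), close in spirit to Chamberlain (1988). It uses the standard completion of a degenerate martingale to a Wiener process (Karatzas and Shreve (1991), Section 3.4). The second is a version of the concavification principle; see Carpenter (2000), Bian {\em et al} (2019), and the discussion of large variance near maturity in Qian and Yang (2023). Our contribution is to combine them in this model. Both steps are proved in full below.

\section{Model setting}
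Let $w$ and $\widehat w$ be independent standard Wiener processes in $\R^n$ and $\R^N$ on a complete probability space $(\Omega,\F,\P)$. Let $\F_t$ be their augmented filtration, and fix $T>0$. The factor process $Y=(\eta,\zeta)$ takes values in $\R^m\times\R^M$, starts at a non-random point, and solves
\begin{equation}\label{Y}
dY(t)=f(Y(t),t)dt+\beta(Y(t),t)dw(t)+\widehat\beta(Y(t),t)d\widehat w(t).
\end{equation}
The coefficients are Borel functions that are Lipschitz and of linear growth in the first argument, uniformly in $t$. The last $M$ rows of $\beta$ are zero, so $w$ enters only the equation for $\eta$. We write $\beta_1(t)^\top,\ldots,\beta_m(t)^\top$ for the first $m$ rows of $\beta(Y(t),t)$. Any of $m,M,N$ may be zero.

All prices are discounted by the bank account. The stock prices satisfy
\[
dS_i(t)=S_i(t)\Bigl(\widetilde a_i(t)dt+\sum_{j=1}^n\sigma_{ij}(t)dw_j(t)\Bigr),\qquad i=1,\ldots,n,
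\]
where $\widetilde a(t)$ and $\sigma(t)$ are Borel functions of $(Y(t),t)$, and the processes $\widetilde a$, $\sigma$, $\sigma^{-1}$ are bounded.

Dokuchaev (2011) assumes in addition that $\widetilde a$ and $\sigma$ are given by continuous functions, Lipschitz in $Y$, and that (\ref{Y}) is uniformly elliptic. We do not use these assumptions.

\subsubsection*{Wealth and strategies}
A strategy is a measurable adapted process $\pi$ in $\R^n$ whose components are the discounted amounts held in the stocks. Its discounted wealth is given by
\[
dX(t)=\pi(t)^\top\bigl(\widetilde a(t)dt+\sigma(t)dw(t)\bigr),\qquad X(0)=X_0>0.
\]
We identify strategies that agree $dt\times\P$-a.e., and use predictable versions.

Let $D=\R$ or $D=(0,+\infty)$. The class $\Sigma$ of admissible strategies consists of those $\pi$ for which there is a constant $K$ with
\begin{equation}\label{adm}
|\pi(t)|\le K\quad\hbox{if } D=\R,\qquad\quad |\pi(t)|\le KX(t)\quad\hbox{if } D=(0,+\infty).
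\end{equation}
In the second case, $X/X_0$ is a stochastic exponential with bounded coefficients, so $X>0$.

\section{The main result}
Let $\U$ be the class of continuous $U:D\to\R$ such that, for some $C,c>0$, we have $|U(x)|\le C(1+|x|)^c$ if $D=\R$, and $|U(x)|\le C(x^c+x^{-c})$ if $D=(0,+\infty)$. For $\pi\in\Sigma$, the variable $\sup_t|X(t)|$ has all moments, and so does $\sup_tX(t)^{-1}$ if $D=(0,+\infty)$. Hence
\begin{equation}\label{dom}
\E\sup_{t\le T}|U(X(t))|<+\infty,\qquad U\in\U.
\end{equation}
The investor maximizes $V(\pi)=\E U(X(T))$.

\begin{definition}
Given adapted processes $\M_1,\ldots,\M_\mu$ in $\R^n$ (the funds), let $\Sigma_\M$ be the set of $\pi\in\Sigma$ of the form $\pi(t)=\sum_{k=1}^\mu\nu_k(t)\M_k(t)$ with adapted real processes $\nu_k$.
\end{definition}

\begin{theorem}\label{ThM}
Let $\mu=\min(m+1,n)$. If $m<n$, let
\begin{equation}\label{funds}
\M_k(t)=(\sigma(t)^\top)^{-1}\beta_k(t),\quad k\le\mu-1,\qquad
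\M_\mu(t)=(\sigma(t)\sigma(t)^\top)^{-1}\widetilde a(t).
\end{equation}
If $m\ge n$, let $\M_1,\ldots,\M_\mu$ be the coordinate vectors. Let $U\in\U$. Then
\begin{equation}\label{MFT}
\sup_{\pi\in\Sigma}V(\pi)=\sup_{\pi\in\Sigma_\M}V(\pi),
\end{equation}
with the value $+\infty$ allowed, in each of the following cases:
\begin{itemize}
\item[(i)] $U$ is concave;
\item[(ii)] the funds do not all vanish throughout a final time interval, that is,
\begin{equation}\label{nz}
\int_s^T\sum_{k=1}^\mu|\M_k(t)|\,dt>0\quad\hbox{a.s. for every } s\in[0,T);
\end{equation}
\item[(iii)] $\M_\mu(t)$ is redefined as $(1,0,\ldots,0)^\top$ at those $(t,\omega)$ where all $\mu$ funds are zero.
\end{itemize}
\end{theorem}

Case (iii) gives $\mu$ funds, independent of $U$, for every market of Section 2 and every $U\in\U$. Cases (i) and (ii) give conditions under which no redefinition is needed.

Theorem 3.1 of Dokuchaev (2011) asserts (\ref{MFT}) for the funds (\ref{funds}) without any proviso. (It calls $\beta_k$ a column, but the dimensions and the proof require a row.) Our statement departs from it in two places: the treatment of vanishing funds, and the use of coordinate vectors for $m\ge n$. The latter choice is also made in Section 5.1 of that paper. Examples \ref{ex1} and \ref{ex2} show that neither correction can be omitted.

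\section{The implications of Theorem \ref{ThM}}
When the value is finite, Theorem \ref{ThM} provides $\varepsilon$-optimal strategies that trade only $\mu$ funds, however large $M$ and $N$ are. Condition (\ref{nz}) holds, for example, if at every time some stock has a non-zero risk premium or some $\beta_k(t)$ is non-zero.

For concave utilities the proof gives more. To each $\pi\in\Sigma$ it assigns a single $\bar\pi\in\Sigma_\M$ such that $V(\bar\pi)\ge V(\pi)$ for all concave $U\in\U$ at once. In particular, if a concave problem has an optimal strategy, then it has one in $\Sigma_\M$.

\subsubsection*{Some examples}
The following two markets satisfy all the assumptions of Dokuchaev (2011), including ellipticity. In both, $n=2$, $\sigma=I$, $D=\R$, $X_0=1$, and the interest rate is zero. They are not used in the proof of Theorem \ref{ThM}.

\begin{example}\label{ex1}{\rm
Let $m=0$, $M=N=1$, $\zeta=\widehat w$, $\widetilde a=0$, and $U(x)=x^2$. The only fund in (\ref{funds}) is zero, so the right side of (\ref{MFT}) equals $1$. But $\pi\equiv(1,0)^\top$ gives $V(\pi)=1+T$.

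The original proof misses this situation when it writes the maximizer in the Bellman equation as a multiple of the coefficient of the linear term. This is impossible if that coefficient is zero and the quadratic term is strictly convex.}
\end{example}

Related degeneracies have been noticed in other models. Schachermayer {\em et al} (2009, Remark 3.7) impose a non-vanishing market price of risk in order to use the log-optimal portfolio as the fund. In a degenerate one period model, Framstad (2026) adds a fund whose only purpose is to supply dispersion.

\begin{example}\label{ex2}{\rm
Let $m=2$, $M=0$, $N=1$, $\eta=(\widehat w,w_2)$, and $U(x)=-x^2$. Let $\widetilde a=(g,0)^\top$, where $g(t)=2+\sin w_2(t)$. Formulas (\ref{funds}) with $\mu=2$ would give $\M_1=0$ and $\M_2=(g,0)^\top$, so only the first stock could be traded. Put
\[
\Lambda=\int_0^Tg^2dt,\qquad Z=\exp\Bigl(-\int_0^Tg\,dw_1-\frac\Lambda2\Bigr).
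\]
For a bounded strategy in the first stock, $\E\{ZX(T)|w_2,\widehat w\}=1$ and $\E\{Z^2|w_2,\widehat w\}=e^\Lambda$. The conditional Cauchy--Schwarz inequality gives $\E X(T)^2\ge\E e^{-\Lambda}$.

Under $d\widetilde\P=Z\,d\P$, the process $R(t)=w(t)+\int_0^t\widetilde a\,ds$ is a Wiener process with the same filtration as $w$. The variable $\xi=Z/\E Z^2$ has $\widetilde\P$-mean one and all moments. Hence $\xi=1+\int_0^Tp^\top dR$, where $\int_0^T|p|^2dt$ has all moments. By the Burkholder--Davis--Gundy inequality, the terminal wealth of the strategy $p\,\Ind_{\{|p|\le j\}}\in\Sigma$ tends to $\xi$ in $L^4(\widetilde\P)$ as $j\to\infty$. Since $Z^{-1}\in L^2(\widetilde\P)$, it also converges in $L^2(\P)$. Finally, $\E\xi^2=1/\E e^\Lambda<\E e^{-\Lambda}$, because $\Lambda$ is not constant. Thus (\ref{MFT}) fails for these funds.}
\end{example}

\section{Proofs}
\subsection{Reformulation with a projection}
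Put $\theta=\sigma^{-1}\widetilde a$ and $dR=\theta\,dt+dw$. We describe a strategy by $p=\sigma^\top\pi$, so that $dX=p^\top dR$. Since $\sigma$ and $\sigma^{-1}$ are bounded, admissibility means that (\ref{adm}) holds for $p$ with some constant $K$.

Let $G(t)$ be the matrix with the columns $\sigma(t)^\top\M_k(t)$, and let $G^+$ be its Moore--Penrose inverse, which is a Borel function of $G$. Then $\Pi=GG^+$ is predictable and is the orthogonal projection onto the range of $G$. An admissible strategy with $\Pi p=p$ belongs to $\Sigma_\M$: take $\nu=G^+p$. In all cases of Theorem \ref{ThM}, the range of $G$ contains $\theta,\beta_1,\ldots,\beta_m$. Therefore
\begin{equation}\label{Pi}
\Pi\theta=\theta,\qquad \beta\Pi=\beta.
\end{equation}

\subsection{Some auxiliary lemmas}
Let $w'$ be a Wiener process in $\R^n$ on a second probability space $\Omega'$. We give $\Omega\times\Omega'$ the product measure and the product filtration, and write $\E'$ for integration over $\Omega'$ alone.

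\begin{lemma}\label{average}
Let $\pi\in\Sigma$ have wealth $X$. There exist a process $X^*$ on $\Omega\times\Omega'$ with the law of $X$, and a strategy $\bar\pi\in\Sigma_\M$ whose wealth satisfies $\bar X(t)=\E'X^*(t)$ a.s. for every $t$.
\end{lemma}

{\it Proof.} Define
\[
dw^*=\Pi\,dw+(I-\Pi)\,dw',\qquad w^*(0)=0.
\]
The pair $(w^*,\widehat w)$ is a continuous martingale with quadratic covariation matrix $tI$, hence a Wiener process by L\'evy's theorem. By (\ref{Pi}), $\beta\,dw^*=\beta\,dw$. So the same process $Y$ solves (\ref{Y}) with $w^*$ in place of $w$. The solution of an It\^o equation with Lipschitz coefficients is a fixed measurable function of the driving Wiener process (Karatzas and Shreve (1991), Sections 5.2--5.3). Thus $(Y,w^*,\widehat w)$ has the law of $(Y,w,\widehat w)$.

Write $p(t)=\psi(t,w,\widehat w)$ with a predictable functional $\psi$ of the path, and set
\[
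p^*(t)=\psi(t,w^*,\widehat w),\qquad X^*(t)=X_0+\int_0^tp^{*\top}(\theta\,ds+dw^*).
\]
Since $\theta(t)$ is a function of $(Y(t),t)$, the pair $(p^*,X^*)$ has the law of $(p,X)$.

For predictable $h$ with $\E\E'\int_0^T|h|^2dt<+\infty$, we have
\[
\E'\int_0^th^\top dw=\int_0^t(\E'h)^\top dw,\qquad \E'\int_0^th^\top dw'=0.
\]
These identities are immediate for step processes and extend by the It\^o isometry. The processes $\theta$ and $\Pi$ do not depend on $\omega'$, and $\theta=\Pi\theta$. Hence
\[
\E'X^*(t)=X_0+\int_0^t(\E'p^*)^\top(\theta\,ds+\Pi\,dw)=X_0+\int_0^t\bar p^{\,\top}dR,
\qquad\hbox{where } \bar p=\Pi\,\E'p^*.
\]
So $\E'X^*$ is the wealth $\bar X$ of $\bar p$, and $\Pi\bar p=\bar p$. Finally, $|\bar p|\le\E'|p^*|$. Thus $|p|\le K$ implies $|\bar p|\le K$, and $|p|\le KX$ implies $|\bar p|\le K\E'X^*=K\bar X$. Hence $\bar\pi=(\sigma^\top)^{-1}\bar p\in\Sigma_\M$. $\Box$

\medskip
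For $a<b$ in $D$, let $U_{a,b}$ be the function that equals $U$ outside $(a,b)$ and is affine on $[a,b]$. Put
\[
\widehat U(x)=\sup\{U_{a,b}(x):\ a<b\ \hbox{are rational points of } D\}\in[U(x),+\infty].
\]
This is the concave envelope of $U$, but we need only the following form of Jensen's inequality.

\begin{lemma}\label{jensen}
If $\xi$ takes values in $D$, and $\xi$ and $U(\xi)$ are integrable, then $\E U(\xi)\le\widehat U(\E\xi)$.
\end{lemma}

{\it Proof.} Let $x=\E\xi$. We may assume that $u=\widehat U(x)$ is finite. By continuity of $U$, we have $U_{a,b}(x)\le u$ for all $a<x<b$ in $D$, which can be written as
\[
\frac{U(b)-u}{b-x}\le\frac{u-U(a)}{x-a}.
\]
Choose $\gamma$ between the supremum of the left side and the infimum of the right side. Then $U(y)\le u+\gamma(y-x)$ for all $y\in D$. Put $y=\xi$ and take expectations. $\Box$

\begin{lemma}\label{lottery}
Assume (\ref{nz}). If $\bar\pi\in\Sigma_\M$ has wealth $\bar X$, and $s<T$, then
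\[
\E\widehat U(\bar X(s))\le\sup_{\pi\in\Sigma_\M}V(\pi).
\]
\end{lemma}

{\it Proof.} Let $\xi=\bar X(s)$, and enumerate the rational pairs as $(a_i,b_i)$. The variables $\max_{i\le j}U_{a_i,b_i}(\xi)$ are integrable by (\ref{dom}) and increase to $\widehat U(\xi)$. By monotone convergence, it suffices to prove the bound for $\E U_{a,b}(\xi)$, where $(a,b)$ is an $\F_s$-measurable pair with finitely many values.

Let $e(t)$ be the first non-zero column of $G(t)$, scaled to unit length, with $e(t)=0$ if $G(t)=0$. For $\lambda>0$, follow $\bar\pi$ up to time $s$, then use $p=\lambda e$ up to the time
\[
\tau=T\wedge\inf\Bigl\{t\ge s:\ \xi+\lambda\int_s^te^\top dR\notin(a,b)\Bigr\},
\]
and hold no stocks afterwards. Call this strategy $\pi_\lambda$, and its wealth $X_\lambda$. If $\xi\notin(a,b)$, then $\tau=s$. Otherwise $X_\lambda$ stays in $[a,b]$ after time $s$, hence in a non-random compact subset of $D$. So $\pi_\lambda\in\Sigma_\M$ for either choice of $D$.

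Take constants $\ell\ge b-a$ and $\kappa\ge|\theta|$, and put $A_\lambda=\int_s^\tau|e|\,dt$. Since $|e|^2=|e|$, It\^o's formula gives
\[
\ell^2\ge\E(X_\lambda(T)-\xi)^2
=\E\int_s^\tau\bigl(\lambda^2|e|+2\lambda(X_\lambda-\xi)e^\top\theta\bigr)dt
\ge(\lambda-2\ell\kappa)\,\lambda\E A_\lambda.
\]
Thus $\lambda\E A_\lambda\to0$ as $\lambda\to+\infty$. This has two consequences.

First, the slope $\gamma$ of $U_{a,b}$ on $[a,b]$ is bounded and $\F_s$-measurable, so
\[
\E U_{a,b}(X_\lambda(T))-\E U_{a,b}(\xi)=\E\bigl[\gamma(X_\lambda(T)-\xi)\bigr]
=\lambda\E\Bigl[\gamma\int_s^\tau e^\top\theta\,dt\Bigr]\to0.
\]
Second, for every $\delta>0$,
\[
\P(\tau=T)\le\P\Bigl(\int_s^T|e|\,dt\le\delta\Bigr)+\frac{\E A_\lambda}{\delta},
\]
so $\P(\tau=T)\to0$ by (\ref{nz}). The difference $U-U_{a,b}$ is bounded by a constant, and it vanishes at $X_\lambda(T)$ if $\tau<T$. Therefore $V(\pi_\lambda)\to\E U_{a,b}(\xi)$. $\Box$

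\subsection{The proof of Theorem \ref{ThM}}
Since $\Sigma_\M\subset\Sigma$, it suffices to show that $V(\pi)\le\sup_{\Sigma_\M}V$ for each $\pi\in\Sigma$. Take $X^*$ and $\bar\pi$ from Lemma \ref{average}. In case (i), Jensen's inequality gives
\[
V(\pi)=\E\E'U(X^*(T))\le\E U(\bar X(T))=V(\bar\pi).
\]
In cases (ii) and (iii), the funds satisfy (\ref{nz}). For $s<T$, apply Lemma \ref{jensen} on $\Omega'$ for almost every $\omega$, and then Lemma \ref{lottery}:
\[
\E U(X(s))=\E\E'U(X^*(s))\le\E\widehat U(\bar X(s))\le\sup_{\Sigma_\M}V.
\]
As $s\uparrow T$, the left side tends to $V(\pi)$ by (\ref{dom}) and dominated convergence. $\Box$

\begin{remark}{\rm
The argument of Dokuchaev (2011) passes through a version of (\ref{MFT}) with the same fixed bound on $p$ on both sides. That auxiliary statement is not part of his theorem. Our proof gives it only for concave $U$, since Lemma \ref{average} preserves the bound and Lemma \ref{lottery} does not. Concavification is known to fail under fixed portfolio bounds; see Dai {\em et al} (2022).}
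\end{remark}

\section{Conclusion}
The relaxed Mutual Fund Theorem rests on the two identities (\ref{Pi}). They say that the noise orthogonal to the funds earns no premium and does not move the factors, so it can be averaged out of any admissible strategy. An investor with a concave utility loses nothing by this. Any other investor can use that noise only as a fair lottery, and a fund that is non-zero near maturity supplies such lotteries at an arbitrarily small cost.

\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Bian, B., Chen, X., and Xu, Z.Q. (2019). Utility maximization under trading constraints with discontinuous utility. {\em SIAM Journal on Financial Mathematics} {\bf 10}, 243--260.

Carpenter, J.N. (2000). Does option compensation increase managerial risk appetite? {\em Journal of Finance} {\bf 55}, 2311--2331.

Chamberlain, G. (1988). Asset pricing in multiperiod securities markets. {\em Econometrica} {\bf 56}, 1283--1300.

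Dai, M., Kou, S., Qian, S., and Wan, X. (2022). Nonconcave utility maximization with portfolio bounds. {\em Management Science} {\bf 68}, 8368--8385.

Dokuchaev, N. (2011). The structure of optimal portfolio strategies for continuous time markets. arXiv:1105.1488; revised April 14, 2014.

Dokuchaev, N. (2014). Mutual Fund Theorem for continuous time markets with random coefficients. {\em Theory and Decision} {\bf 76}, 179--199.

Framstad, N.C. (2017). Continuous-time (Ross-type) portfolio separation, (almost) without It\^o calculus. {\em Stochastics} {\bf 89}, 38--64.

Framstad, N.C. (2026). Weighted selection from elliptical distributions: a stochastic representation and an application to portfolio separation. arXiv:2610.11822.

Karatzas, I., and Shreve, S.E. (1991). {\em Brownian Motion and Stochastic Calculus}, 2nd ed. Springer, New York.

Khanna, A., and Kulldorff, M. (1999). A generalization of the mutual fund theorem. {\em Finance and Stochastics} {\bf 3}, 167--185.

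Merton, R.C. (1973). An intertemporal capital asset pricing model. {\em Econometrica} {\bf 41}, 867--887.

Qian, S., and Yang, C. (2023). Non-concave utility maximization with transaction costs. arXiv:2307.02178.

Ross, S.A. (1978). Mutual fund separation in financial theory---the separating distributions. {\em Journal of Economic Theory} {\bf 17}, 254--286.

Schachermayer, W., S\^{\i}rbu, M., and Taflin, E. (2009). In which financial markets do mutual fund theorems hold true? {\em Finance and Stochastics} {\bf 13}, 49--77.

\endgroup
\end{document}
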